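# Counting the Unobserved Steps of a Mixed Membership Autoregressive Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** Autoregressive network models assume that a network moves exactly once between two observations. This paper asks whether the data reveal how many times it has actually moved. In the autoregressive stochastic block model they do not, but in the mixed membership model of Sun, Zhang, Jin and Wu they do. We first show that, with $m$ steps between observations, the eigenvalue threshold estimator of the number of communities converges to $\binom{K+m-1}{m}$ instead of $K$. We then give a polynomial-time algorithm that recovers $K$ and estimates $1/m$ at the optimal rate $1/(p\sqrt n)$ from $n+1$ snapshots on $p$ nodes, for every $1\le n\le p$. In particular, two snapshots determine $m$ exactly if and only if $m=o(\sqrt p)$, and they distinguish discrete from continuous time if and only if $m=o(p)$.

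*Key words and phrases:* Autoregressive networks; Box–Cox transformation; Mixed membership; Number of communities; Sampling interval.

## 1. Introduction

Dynamic networks are usually recorded on a schedule chosen by the observer. Trade relations, for example, are reported annually, although they may change several times in a year. A model for the observed snapshots therefore involves both the clock of the network and the clock of the observer.

Jiang et al. (2023) modeled each edge as a two-state Markov chain and placed a block structure on the transition probabilities. Wang et al. (2026) studied a multilayer version, and Zhang et al. (2017) considered related models in continuous time. Sun et al. (2024+) combined the autoregressive structure with the mixed memberships of Airoldi et al. (2008). They proposed a spectral clustering algorithm and an empirical eigenvalue threshold estimator (EETE) of the number of communities. For a block model, nothing is lost by equating the two clocks, because a subsampled block model has the same blocks. Under mixed membership the transition probabilities are bilinear in the memberships, and subsampling destroys bilinearity.

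Recovering a Markov chain from infrequent observations is an old problem (Kingman, 1962; Singer and Spilerman, 1976). Positive results use extra structure, such as known zeros of the transition matrix (Barsotti et al., 2014) or non-Gaussian innovations (Gong et al., 2015). For networks, Sewell (2018) examined empirically how fitted dependence changes with the observation interval. We know of no earlier result that identifies the number of unobserved steps from community structure, or that gives the rate at which it can be estimated.

In this paper, we determine how unobserved steps affect the EETE, and we find the exact orders of $m$ up to which they can be counted or detected. The estimator needs no knowledge of the memberships, the community matrices or the number of communities.

Several ingredients are borrowed. Choosing a power transformation that simplifies a two-way table goes back to Tukey (1949) and Box and Cox (1964). The initial estimator uses singular value thresholding (Chatterjee, 2015), analyzed by polynomial approximation as in Xu (2018). The correction step adapts the two-sided projection of Bai (2009) and the low-rank debiasing of Chen et al. (2019).

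Section 2 presents the model, the behavior of the EETE and identifiability. Section 3 describes the algorithm, Section 4 gives matching upper and lower bounds, and Section 5 concludes. All proofs are in the Supplementary Materials below.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$ for the spectral, Frobenius, nuclear and largest row norms. The $j$th singular value of $M$ is $s_j(M)$, and $\operatorname{dist}_k(M)$ is its Frobenius distance to the matrices of rank at most $k$. The entrywise product is $\circ$, and scalar functions act on matrices entrywise. The letter $\kappa$ denotes a positive constant, free of $p,n,m$, that may change between lines, and $X\lesssim Y$ means $X=O_P(Y)$. Limits are taken as $p\to\infty$, with $n$ and $m$ allowed to depend on $p$.

## 2. Mixed membership autoregressive network with unobserved steps

### 2.1 Model

Fix $K\ge2$, put $d=K-1$, and let $\Delta$ be the probability simplex in $\mathbb R^K$. The membership matrix $\Theta$ has rows $\theta_1,\dots,\theta_p\in\Delta$. In one step of the model of Sun et al. (2024+), an absent edge $\{i,j\}$ forms with probability $\theta_i^\top B_1\theta_j$, and a present edge dissolves with probability $\theta_i^\top B_2\theta_j$.

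We observe adjacency matrices $X^0,\dots,X^n$ that are $m$ steps apart, where $m$ is unknown. To compare different values of $m$, we fix the rates per observation interval and write
$$B_1=A_1/m,\qquad B_2=A_2/m,\qquad C=A_1+A_2,\qquad g=1/m .$$
Let $\rho_g(c)=(1-gc)^{1/g}$ and $\rho_0(c)=e^{-c}$. Define $p\times p$ matrices, diagonals included, by
$$\mathbf a=\Theta A_1\Theta^\top,\qquad \mathbf c=\Theta C\Theta^\top,\qquad \pi_{ij}=a_{ij}/c_{ij},\qquad \boldsymbol\rho=\rho_g(\mathbf c).$$
The one-step chain of an edge has stationary probability $\pi_{ij}$ and second eigenvalue $1-gc_{ij}$. Hence the observed formation and dissolution probabilities are
$$P_{1,ij}=\pi_{ij}(1-\rho_{ij}),\qquad P_{2,ij}=(1-\pi_{ij})(1-\rho_{ij}).\tag{2.1}$$
We allow $m=\infty$, that is $g=0$, which is evolution in continuous time.

**Assumption 1.** $A_1$ and $A_2$ are fixed symmetric matrices with positive entries, $C$ is nonsingular, and $\mathbf 1^\top C^{-1}\mathbf 1\ne0$. Moreover $m\ge m_0$, where the fixed integer $m_0$ exceeds every entry of $C$ and also exceeds $c_0=1/(\mathbf 1^\top C^{-1}\mathbf 1)$.

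**Assumption 2.** The $\theta_i$ are independent with a fixed law $\mu$ that dominates a positive multiple of some Dirichlet distribution. Given $\Theta$, the edge chains are independent and stationary.

The conditions on $\mathbf 1^\top C^{-1}\mathbf 1$ and $c_0$ are automatic if $C$ is positive definite, or is nonsingular with equal row sums. Assumption 2 permits pure nodes but does not require them. By compactness, all $\pi_{ij}$ and $\rho_{ij}$ lie in $[\eta,1-\eta]$ for a constant $\eta>0$. We take one such $\eta$ as known.

### 2.2 Apparent community structures

The EETE estimates (2.1) by matrices $\hat P_1,\hat P_2$ of transition frequencies with zero diagonal. For constants $\xi>0$ and $0<r<1$, it returns the number $\hat K$ of eigenvalues of
$$\hat P^*=\hat P_1^2/\|\hat P_1\|_F^2+\hat P_2^2/\|\hat P_2\|_F^2$$
that exceed $\xi\min(1,\omega^r)$, where $\omega=\sqrt{\log p/n}+p^{-1/2}$. Put $t=(r/2)\log(1/\omega)$ and $k_*=t/\log t$.

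**Theorem 1.** *Suppose that Assumptions 1–2 hold and $\log p=o(n)$.*

*(a) If $m\le(1-\epsilon)k_*$ for a fixed $\epsilon>0$, in particular if $m$ is fixed and finite, then*
$$P\left\{\hat K=\binom{K+m-1}{m}\right\}\to1.$$

*(b) If $m\to\infty$ or $m=\infty$, then $\hat K=\{1+o_P(1)\}\min(m,k_*)^{K-1}/(K-1)!$.*

Thus the EETE is consistent only when $m=1$. A limit of six, for instance, arises from each of $(K,m)=(6,1)$, $(3,2)$ and $(2,5)$.

**Remark 1.** The extra communities have a simple meaning. In each step, each endpoint of an edge can be viewed as drawing a community from its membership vector. Over $m$ steps it draws a multiset of $m$ communities, in uniformly random order. The observed process is therefore exactly a one-step mixed membership autoregressive network whose communities are these $\binom{K+m-1}{m}$ multisets. For $m\ge2$ its membership vectors lie on a lower-dimensional surface, so that representation violates Assumption 2.

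### 2.3 Discussion of identifiability

The inverse of $\rho_\gamma$ is the Box–Cox transformation
$$H(\gamma,\rho)=(1-\rho^\gamma)/\gamma,\qquad H(0,\rho)=-\log\rho .$$

**Proposition 1.** *If all nodes are pure, then for every $m'\in\{1,2,\dots,\infty\}$ there are community matrices which, with $m'$ steps and the same $\Theta$, give the same law of $(X^0,\dots,X^n)$.*

Mixed nodes remove this ambiguity. The matrix $H(g,\boldsymbol\rho)=\mathbf c$ has rank $K$, and every other exponent gives a larger rank.

**Proposition 2.** *Under Assumptions 1–2, with probability tending to one, for all $\gamma\in[0,1]$,*
$$\operatorname{dist}_{K-1}\{H(\gamma,\boldsymbol\rho)\}\ge p/\kappa,\qquad \operatorname{dist}_{K}\{H(\gamma,\boldsymbol\rho)\}\ge p|\gamma-g|/\kappa .$$

## 3. Methodology

### 3.1 Initial estimation of $K$ and $g$

Transition frequencies are unreliable for small $n$, so we start from the moments
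$$Z_{1,ij}=\frac1n\sum_{l=1}^nX_{ij}^l,\qquad Z_{2,ij}=\frac1n\sum_{l=1}^nX^l_{ij}(1-X_{ij}^{l-1}).$$
Let $M_{1,ij}=\pi_{ij}$ and $M_{2,ij}=\pi_{ij}(1-\pi_{ij})(1-\rho_{ij})$. Given $\Theta$, the pair $Z=(Z_1,Z_2)$ has mean $M=(M_1,M_2)$ off the diagonal. Define
$$h(\gamma,z)=H\Big(\gamma,1-\frac{z_2}{z_1(1-z_1)}\Big),\qquad f(\gamma,z)=z_1h(\gamma,z),$$
$$F(\gamma,a,c)=\Big(\frac ac,\ \frac ac\Big(1-\frac ac\Big)\{1-\rho_\gamma(c)\}\Big).$$
Then $f(g,M)=\mathbf a$, $h(g,M)=\mathbf c$ and $F(g,\mathbf a,\mathbf c)=M$.

Each of these functions is smooth near the compact set of arguments corresponding to $\gamma\in[0,1]$ and $\pi,\rho\in[\eta,1-\eta]$. We multiply it by a smooth cutoff equal to one near that set. From now on $f,h,F$ are thus defined on $\mathbb R^3$ and have bounded derivatives of every order.

Put $\sigma=\sqrt{p/n}$. For $s=1,2$, obtain $\tilde Z_s$ from $Z_s$ by setting to zero the eigenvalues of modulus at most $p^{1/8}\sigma$. With $\gamma$ ranging over $\{0,1/p,\dots,1\}$, let
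$$\tilde K=\min\Big\{k:\min_\gamma\operatorname{dist}_k\{h(\gamma,\tilde Z)\}\le p^{3/4}\Big\},\qquad \tilde g=\arg\min_\gamma\operatorname{dist}_{\tilde K}\{h(\gamma,\tilde Z)\}.\tag{3.1}$$

### 3.2 Step-counting algorithm

We refine a current pair $(\tilde g,\tilde Z)$ as follows. For $\phi\in\{f,h\}$, let $\partial_0,\partial_1,\partial_2$ denote derivatives in $\gamma,z_1,z_2$, and let a tilde denote evaluation at $(\tilde g,\tilde Z)$. Form
$$W_\phi=\tilde\phi+\sum_{s=1}^2\partial_s\tilde\phi\circ(Z_s-\tilde Z_s)^{\rm off},$$
where "off" sets the diagonal to zero. Let $\tilde U$ be the projection onto the $\tilde K$ eigenvectors of $\tilde h$ whose eigenvalues have the largest moduli, and put $\tilde Q=I-\tilde U$. Update $g$ by
$$\tilde\Omega=\tilde Q(\partial_0\tilde h)\tilde Q,\qquad g^+=\tilde g-\langle\tilde\Omega,W_h\rangle/\|\tilde\Omega\|_F^2,\tag{3.2}$$
with $g^+=\tilde g$ if $\tilde\Omega=0$. With $V_\phi=W_\phi+(g^+-\tilde g)\partial_0\tilde\phi$, estimate the rate matrices by
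$$\hat{\mathbf a}=V_f-\tilde QV_f\tilde Q,\qquad \hat{\mathbf c}=V_h-\tilde QV_h\tilde Q.\tag{3.3}$$

**Algorithm 1** (Step counting)

*Input:* $X^0,\dots,X^n$. *Output:* $\tilde K,\hat{\mathbf a},\hat{\mathbf c},\hat g,\hat m$.

1. Compute $Z$ and $\tilde Z$, and obtain $\tilde K$ and $\tilde g$ from (3.1).
2. Obtain $g^+,\hat{\mathbf a},\hat{\mathbf c}$ from (3.2) and (3.3).
3. Replace $(\tilde g,\tilde Z)$ by $(g^+,F(g^+,\hat{\mathbf a},\hat{\mathbf c}))$ and apply (3.2) again. Call the result $\hat g$.
4. Let $\hat m$ be the integer nearest to $1/\hat g$ if $\hat g>0$, and let $\hat m=\infty$ otherwise.

The main cost is $O(p)$ eigendecompositions of $p\times p$ matrices.

## 4. Theoretical results

**Theorem 2.** *If Assumptions 1–2 hold and $1\le n\le p$, then $P(\tilde K=K)\to1$,*
$$|\hat g-1/m|=O_P\Big(\frac1{p\sqrt n}\Big),\qquad \frac{\|\hat{\mathbf a}-\mathbf a\|_F+\|\hat{\mathbf c}-\mathbf c\|_F}{p}=O_P\Big(\frac1{\sqrt{np}}\Big).$$

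The next result holds even if $K,\Theta,A_1,A_2$ are known. Let $\mathbb P_m$ be the law of $(\Theta,X^0,\dots,X^n)$.

**Theorem 3.** *Under Assumptions 1–2, for all $m,m'\ge m_0$ and every event $\mathcal E$,*
$$\mathbb P_m(\mathcal E)+\mathbb P_{m'}(\mathcal E^c)\ge\tfrac12\exp\{-\kappa np^2(1/m-1/m')^2\}.$$

Taking $m=\lceil p\sqrt n\rceil$ and $m'=\infty$ shows that the rate of $\hat g$ is minimax optimal. The two theorems also give the following thresholds.

**Corollary 1.** *Assume the conditions of Theorem 2, with $m$ finite.*

*(a) If $m=o(p^{1/2}n^{1/4})$, then $P(\hat m=m)\to1$. Otherwise no estimator is exactly correct with probability tending to one at both $m$ and $m+1$.*

*(b) If $m=o(p\sqrt n)$, then $\hat m/m\to1$ in probability, and the test $\hat g>1/(2m)$ separates $m$ from continuous time with vanishing errors. Otherwise no test does so, and no estimator is ratio-consistent at both $m$ and $2m$.*

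**Remark 2.** By the Davis–Kahan theorem, the leading eigenvectors of $\hat{\mathbf c}$ estimate the column space of $\Theta$ with error $O_P\{(np)^{-1/2}\}$ for every $m$. They can be passed to the $K$-medians step of Sun et al. (2024+), whose eigenvector bound is of order $\sqrt{\log p/n}+p^{-1/2}$ and requires $m=1$ and $n\to\infty$.

**Remark 3.** The results cover proportional $A_1$ and $A_2$. Each snapshot is then a homogeneous Erdős–Rényi graph, yet two of them still reveal the number of steps between them.

## 5. Conclusion

Mixed membership ties an autoregressive network to its own time scale. Ignoring that scale inflates the estimated number of communities by an explicit amount. The same effect allows the unobserved steps to be counted at the optimal rate, which is impossible with pure memberships. The results are asymptotic and concern dense stationary networks with fixed $K$. Sparse networks, optimal constants and finite-sample tuning are not treated.

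## Supplementary Materials

### S1. Preliminaries

Let $x_*=c_0C^{-1}\mathbf 1$, a point of the affine hull of $\Delta$. For $x,y$ in that hull,
$$c(x,y):=x^\top Cy=c_0+(x-x_*)^\top C(y-x_*).\tag{S.1}$$
The form $C$ is nondegenerate on $\mathbf 1^\perp$ because $\mathbf 1^\top C^{-1}\mathbf 1\neq0$. Choose a basis $v_1,\dots,v_d$ of $\mathbf 1^\perp$ with $v_k^\top Cv_l=0$ for $k\ne l$ and $v_k^\top Cv_k=\iota_k\in\{\pm1\}$. Polynomials are written in the coordinates of $x-x_*$ in this basis. Those of degree at most $k$ form a space of dimension $N_k=\binom{k+d}{d}$.

**Lemma 1.** *A polynomial $q$ of degree at most $k$, where $k\ge1$, satisfies $\sup_\Delta|q|\le\kappa k^\kappa\|q\|_{L^2(\mu)}$, and its coefficient vector has norm at most $e^{\kappa k}\|q\|_{L^2(\mu)}$. If $k=O(\log p)$, then with probability tending to one, $p^{-1}\sum_iq(\theta_i)^2\ge\frac12\|q\|^2_{L^2(\mu)}$ for all such $q$.*

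*Proof.* Markov's inequality on convex bodies (Wilhelmsen, 1974) gives $\sup_\Delta|\nabla q|\le\kappa k^2\sup_\Delta|q|$. So $|q|$ is at least half its maximum on the part of $\Delta$ within $1/(\kappa k^2)$ of a maximizer. By Assumption 2 this set has mass at least $k^{-\kappa}/\kappa$, which proves the first bound.

Bernstein's growth inequality, applied in each variable on a cube inside $\Delta$, bounds $|q|$ on the unit polydisc by $e^{\kappa k}\sup_\Delta|q|$. Cauchy's estimates then give the second bound.

Finally, let $\hat G$ be the empirical Gram matrix of an orthonormal basis. The first bound gives $E\|\hat G-I\|_F^2\le\kappa k^\kappa/p\to0$. ∎

Put $\Xi_s=(Z_s-M_s)^{\rm off}$, whose entries lie in $[-1,1]$. A *weight* is a symmetric matrix that is nonrandom given $\Theta$ and whose largest absolute entry is $O_P(1)$.

**Lemma 2.** *Given $\Theta$, the centered average over $l=1,\dots,n$ of a fixed function of $(X_{ij}^{l-1},X_{ij}^l)$ is sub-Gaussian with variance proxy $\kappa/n$. For every weight $w$,*
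$$\|w\circ\Xi_s\|\lesssim\sigma,\qquad|\langle w,\Xi_s\rangle|\lesssim\sigma\sqrt p .$$

*Proof.* Since $0<\rho_{ij}\le1-\eta$, the influence of $X^l_{ij}$ on the conditional means of later terms decays geometrically. The Doob martingale of the average thus has increments bounded by $\kappa/n$, and the Azuma–Hoeffding bound applies.

Latała (2005) shows that a matrix $Y$ with independent centered entries satisfies
$$E\|Y\|\le\kappa\Big\{\max_i\Big(\sum_jEY_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEY_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EY_{ij}^4\Big)^{1/4}\Big\}.$$
Applying this to the upper triangle of $w\circ\Xi_s$ gives the norm bound. The inner product has conditional variance $O_P(p^2/n)$. ∎

### S2. Proof of Theorem 1

Let $S$ be the $2p\times p$ matrix that stacks $P_1/p$ and $P_2/p$. Their entries are $a_{ij}/p$ and $(c_{ij}-a_{ij})/p$, each multiplied by $\{1-\rho_g(c_{ij})\}/c_{ij}$. The coefficient of $c^j$ in $\rho_g(c)$ has modulus at most $1/j!$ and vanishes for $j>m$. Keeping the terms with $j\le k$ makes each row of $S$ the evaluation of a polynomial of degree at most $k$. Hence
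$$s_{N_k+1}(S)\le(\kappa/k)^k,\qquad s_{N_m+1}(S)=0\ \text{ if }m<\infty.\tag{S.2}$$

For a lower bound, expand $1-\rho_g(c_0+u)=\sum_j\varphi_ju^j$. We have $\rho_g(c_0+u)=\rho_g(c_0)\{1-u/(m-c_0)\}^m$, with the obvious limit when $m=\infty$. Since $c_0\neq0$ and $(m/j)^j\le\binom mj\le m^j/j!$,
$$|\varphi_0|\ge1/\kappa,\qquad(\kappa j)^{-j}\le|\varphi_j|\le(\kappa/j)^j\quad(1\le j\le m),$$
and $\varphi_j=0$ for $j>m$.

Let $k\le\min(m,\log p)$. By (S.1), truncating this series at degree $2k$ turns $P_1+P_2$ into $\Phi\Lambda\Phi^\top$. Here $\Phi$ evaluates the monomials of degree at most $2k$ at the $\theta_i$. The matrix $\Lambda$ is diagonal, and its entry for a monomial of degree $j$ is $\pm\varphi_j$ times a multinomial coefficient.

By Lemma 1, the smallest singular value of $\Phi$ is at least $\sqrt p\,e^{-\kappa k}$ with probability tending to one. Therefore $s_{N_k}(\Phi\Lambda\Phi^\top)\ge p(\kappa k)^{-k}$. The truncation error has norm at most $p(\kappa/k)^{2k}$, and it is zero if $k=m$. Since $s_j(S)\ge s_j(P_1+P_2)/(\sqrt2p)$,
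$$s_{N_k}(S)\ge(\kappa k)^{-k}\quad\text{if }k=m\text{ or }k\text{ is sufficiently large}.\tag{S.3}$$

Each transition frequency is a ratio of two time averages, and the mean of its denominator is at least $\eta$. Lemma 2, a union bound and the diagonal contribution give $\|\hat P_s-P_s\|_F\lesssim p\omega$. In particular $\|\hat P_s\|_F$ has exact order $p$. The square roots of the eigenvalues of $\hat P^*$ are thus, within constant factors, $s_j(S)+O_P(\omega)$. The EETE compares them with $\sqrt\xi e^{-t}$, and $\omega=o(e^{-t})$.

If $k\sim(1\pm\epsilon)k_*$, then $k\log k\sim(1\pm\epsilon)t$. So (S.2) and (S.3) give, with probability tending to one,
$$N_{\min(m,\lfloor(1-\epsilon)k_*\rfloor)}\le\hat K\le N_{\min(m,\lceil(1+\epsilon)k_*\rceil)} .$$
This holds for every $\epsilon\in(0,1)$, which proves both parts. ∎

### S3. Proofs of Propositions 1 and 2

For Proposition 1, put
$$C'_{kl}=H\{1/m',\rho_g(C_{kl})\},\qquad A'_{s,kl}=A_{s,kl}C'_{kl}/C_{kl}.$$
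Then $0<C'_{kl}<m'$, and $\pi_{ij}$ and $\rho_{ij}$ are unchanged for all pairs of pure nodes. ∎

For Proposition 2, let $\psi(c)=H\{\gamma,\rho_g(c)\}$ for real $g\in[0,1/m_0]$, $\gamma\in[0,1]$ and $c<m_0$. This function is jointly real-analytic, and
$$\psi(0)=0,\qquad\psi'=\rho_g^{\gamma-g}>0,\qquad\psi''=(g-\gamma)\rho_g^{\gamma-2g}.\tag{S.4}$$

For $k\in\{K,K+1\}$, consider $D_k=\det[\psi\{c(x_i,y_j)\}]_{i,j\le k}$. Its domain is the set of $2k$-tuples in the affine hull of $\Delta$ with all $c(x_i,y_j)<m_0$. This open set contains $\Delta^{2k}$. By (S.1) it is star-shaped about $(x_*,\dots,x_*)$, so it is connected. When $\gamma=g$, $\psi$ is the identity and $D_{K+1}=0$. Hence $D_{K+1}=(g-\gamma)\bar D$ with $\bar D$ analytic.

For small $\epsilon>0$, take both the $x_i$ and the $y_j$ to be $x_*,x_*+\epsilon v_1,\dots,x_*+\epsilon v_d$, followed by $x_*-\epsilon v_1$ when $k=K+1$. Write $\psi_0=\psi(c_0)$ and $\psi_l^\pm=\psi(c_0\pm\iota_l\epsilon^2)$. Subtracting the first row from the others gives
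$$D_K=\psi_0\prod_{l=1}^d(\psi_l^+-\psi_0),$$
$$D_{K+1}=\psi_0(\psi_1^+-\psi_1^-)(\psi_1^++\psi_1^--2\psi_0)\prod_{l=2}^d(\psi_l^+-\psi_0).$$
By (S.4), the second difference is $g-\gamma$ times a positive continuous function of $(g,\gamma)$, and all other factors are nonzero. Thus $D_K$ and $\bar D$ are nonzero at this configuration for every $(g,\gamma)$.

By analyticity, $D_K^2$ and $\bar D^2$ have positive integrals under the corresponding product measures of $\mu$. By compactness in $(g,\gamma)$, these integrals are bounded below. The empirical law of the $\theta_i$ converges weakly to $\mu$ almost surely, and the integrands form a compact family of continuous functions. So the empirical integrals are also bounded below, uniformly in $(g,\gamma)$, with probability tending to one.

Let $T=H(\gamma,\boldsymbol\rho)$. We have shown that its squared $K\times K$ minors sum to at least $p^{2K}/\kappa$, and its squared $(K+1)\times(K+1)$ minors sum to at least $p^{2K+2}(g-\gamma)^2/\kappa$. The sum of the squared $k\times k$ minors is the $k$th elementary symmetric function of the $s_j(T)^2$. It is therefore at most
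$$\|T\|_F^{2k-2}\operatorname{dist}_{k-1}(T)^2\le\kappa p^{2k-2}\operatorname{dist}_{k-1}(T)^2 .$$
Both inequalities follow. ∎

### S4. Proof of Theorem 2

Here $1\le\sigma\le\sqrt p$. The letter $L$ denotes a fixed power of $\log p$ that may change between lines.

**Lemma 3.** *The initial error $\tilde Z_s-M_s$ is a sum of two matrices $G$, each satisfying*
$$\|G\|_*\lesssim p^{1/6}\sigma,\qquad\|G\|_*\|G\|_{2,\infty}\lesssim\sigma\sqrt p.\tag{S.5}$$
*Moreover, $P(\tilde K=K)\to1$ and $p|\tilde g-g|\lesssim p^{1/6}\sigma$.*

*Proof.* We drop the index $s$ while proving (S.5). The functions $1/c$ and $\{1-\rho_g(c)\}/c^2$ are analytic and bounded, uniformly in $g$, on a complex neighborhood of $[\min C_{kl},\max C_{kl}]$. On this interval they can be approximated within $p^{-4}$ by polynomials of degree $O(\log p)$. Let $\Pi$ project $\mathbb R^p$ onto the vectors $(q(\theta_i))_i$ with $\deg q\le\kappa\log p$. For $\kappa$ large enough, this approximation and Lemma 1 give
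$$\|(I-\Pi)M\|_F\lesssim p^{-3},\qquad\operatorname{rank}\Pi\le L,\qquad\|\Pi\|_{2,\infty}\lesssim L/\sqrt p .$$

Let $\Xi'=Z-M$, which differs from $\Xi$ by a bounded diagonal matrix. Lemma 2 and a union bound give $\|\Xi'\|\lesssim\sigma$ and $\|\Xi'\Pi\|_{2,\infty}\lesssim L$.

Put $\tau=p^{1/8}\sigma$, and let $R$ be the spectral projection of $Z$ for the eigenvalues of modulus above $\tau$. By Weyl's inequality, $\operatorname{rank}R\le\operatorname{rank}\Pi$ with probability tending to one. Now
$$\tilde Z-M=\Xi'R-M(I-R).$$
The second term has spectral norm at most $\tau+\|\Xi'\|\lesssim\tau$. Up to a Frobenius error $O_P(p^{-3})$, its columns lie in the range of $\Pi$. Its nuclear norm is therefore $\lesssim L\tau$, and its largest row norm is $\lesssim L\tau/\sqrt p\le Lp^{1/8}$.

The first term has nuclear norm $\lesssim L\sigma$. To bound its rows, write $R=ZT$ with $\|T\|\le1/\tau$. Then $\|MT\|=\|R-\Xi'T\|\lesssim1$, and
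$$\Xi'R=\Xi'\Pi MT+\Xi'(I-\Pi)MT+\Xi'^2T .$$
Its largest row norm is thus $\lesssim L+\sigma^2/\tau\lesssim p^{3/8}$. This proves (S.5).

Since $h$ is Lipschitz,
$$\sup_\gamma\|h(\gamma,\tilde Z)-H(\gamma,\boldsymbol\rho)\|_F\lesssim p^{1/6}\sigma\le p^{2/3}.$$
At the grid point nearest to $g$, we also have $\|H(\gamma,\boldsymbol\rho)-\mathbf c\|_F\le\kappa$. The claims about $\tilde K$ and $\tilde g$ now follow from (3.1) and Proposition 2. ∎

The correction step reuses the data, and the following notion controls the resulting dependence. For $b\ge\sigma$, call a random matrix $E$ *$b$-small* if $\|E\|_F\lesssim b$ and $|\langle E,w\circ\Xi_s\rangle|\lesssim b^2$ for every weight $w$ and $s=1,2$. Sums of $b$-small matrices are $b$-small, and we use two further facts.

(i) If $\|E\|_*\lesssim b$, then $E$ is $b$-small. This follows from Lemma 2 and trace duality.

(ii) Let $\chi$ have bounded first and second derivatives, let $Y_1,Y_2,Y_3$ be weights, and let $E_1,E_2,E_3$ be $b$-small. Then $\chi(Y+E)-\chi(Y)$ is $b$-small. Indeed, the Frobenius bound holds because $\chi$ is Lipschitz. The linear Taylor term is a sum of entrywise products of weights with the $E_j$. The absolute entries of the remainder sum to $O_P(b^2)$, and $|\Xi_{s,ij}|\le1$.

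**Lemma 4.** *Let $\sigma\le b\le p^{2/3}$ and $\tilde K=K$. Suppose that a current pair satisfies $p|\tilde g-g|\lesssim b$, and that $E_s=\tilde Z_s-M_s$ is symmetric and $b$-small for $s=1,2$. Then (3.2) gives*
$$|g^+-g|\lesssim(b\sqrt p+b^2)/p^2 .$$

*Proof.* Functions without a tilde are evaluated at $(g,M)$. Put $\delta=\tilde g-g$ and $e_{ij}^2=\delta^2+E_{1,ij}^2+E_{2,ij}^2$, so that $\sum_{i,j} e_{ij}^2\lesssim b^2$. The matrix $\delta\mathbf 1\mathbf 1^\top$ is $b$-small by (i). Hence each $\partial_j\tilde\phi-\partial_j\phi$ is $b$-small by (ii).

Let $U=\Theta(\Theta^\top\Theta)^{-1}\Theta^\top$, $Q=I-U$ and $\Omega=Q(\partial_0h)Q$. Since $\Theta^\top\Theta/p$ has a nonsingular limit, the entries of $U$ are uniformly $O_P(1/p)$. So $\Omega$ is a weight.

We next bound $\|\Omega\|_F$ from below. With $T=(I-U/2)(\partial_0h)\mathbf c^\dagger$, where $\dagger$ denotes the pseudoinverse, we have $\partial_0h-\Omega=T\mathbf c+\mathbf cT^\top$. For fixed $p$, as $u\to0$,
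$$h(g+u,M)=(I+uT)\mathbf c(I+uT)^\top+u\Omega+O(u^2).$$
The first term has rank at most $K$. Proposition 2 therefore gives $\|\Omega\|_F\ge p/\kappa$ with probability tending to one.

Proposition 2 also gives $s_K(\mathbf c)\ge p/\kappa$. As $\|\tilde h-\mathbf c\|_F\lesssim b$, the Davis–Kahan theorem yields $\|\tilde U-U\|\lesssim b/p$. Since $\mathbf a=U\mathbf aU$ and $\mathbf c=U\mathbf cU$, it follows that
$$\|\tilde Q\mathbf a\tilde Q\|_F+\|\tilde Q\mathbf c\tilde Q\|_F\lesssim b^2/p,\qquad\|\tilde\Omega-\Omega\|_F\lesssim b.\tag{S.6}$$
The matrix $\tilde\Omega-\Omega$ differs from $\partial_0\tilde h-\partial_0h$ by a matrix of rank at most $4K$ and Frobenius norm $O_P(b)$. By (i), it is $b$-small.

Taylor expansion about $(\tilde g,\tilde Z)$ gives
$$W_\phi=\phi+\delta\,\partial_0\tilde\phi+\sum_s\partial_s\tilde\phi\circ\Xi_s+D_\phi+N_\phi,\tag{S.7}$$
where $D_\phi$ is diagonal, $|D_{\phi,ii}|\le\kappa e_{ii}$, and $|N_{\phi,ij}|\le\kappa\min(e_{ij},e_{ij}^2)$. Since $\langle\tilde\Omega,\partial_0\tilde h\rangle=\|\tilde\Omega\|_F^2$,
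$$(g-g^+)\|\tilde\Omega\|_F^2=\langle\tilde\Omega,\mathbf c\rangle+\langle\tilde\Omega,D_h+N_h\rangle+\sum_s\langle\tilde\Omega,\partial_s\tilde h\circ\Xi_s\rangle .$$

The first term equals $\langle\partial_0\tilde h,\tilde Q\mathbf c\tilde Q\rangle$, which is $\lesssim b^2$ by (S.6). In the second term, replacing $\tilde\Omega$ by $\Omega$ costs $O_P(b^2)$, and
$$|\langle\Omega,D_h+N_h\rangle|\lesssim\sum_ie_{ii}+\sum_{i,j}e_{ij}^2\lesssim b\sqrt p+b^2 .$$
With $G_s=\partial_s\tilde h-\partial_sh$, each summand of the third term equals
$$\langle\Omega\circ\partial_sh,\Xi_s\rangle+\langle\tilde\Omega-\Omega,\partial_sh\circ\Xi_s\rangle+\langle G_s,\Omega\circ\Xi_s\rangle+\langle(\tilde\Omega-\Omega)\circ G_s,\Xi_s\rangle .$$
The first of these is $\lesssim\sigma\sqrt p$ by Lemma 2. The next two are $\lesssim b^2$ by $b$-smallness, and the last is $\lesssim b^2$ by the Cauchy–Schwarz inequality. Finally, $\|\tilde\Omega\|_F\ge p/\kappa-O_P(b)$ and $b=o(p)$. ∎

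*Proof of Theorem 2.* Put $b=p^{1/6}\sigma$, so that $b\sqrt p\le\sigma p$ and $b^2\le\sigma p$. By Lemmas 3 and 4, Step 2 of the algorithm gives $p|g^+-g|\lesssim\sigma$.

We now bound the errors in (3.3). By (S.7),
$$V_\phi-\phi=(g^+-g)\partial_0\tilde\phi+\sum_s\partial_s\phi\circ\Xi_s+Y,$$
$$Y=\sum_s(\partial_s\tilde\phi-\partial_s\phi)\circ\Xi_s+D_\phi+N_\phi .$$
The first two terms of $V_\phi-\phi$ have spectral norm $\lesssim\sigma$, and $\|Y\|_F\lesssim b$. Any symmetric $S$ satisfies $\|S-\tilde QS\tilde Q\|_F\le2\|S\tilde U\|_F$. Together with (S.6), this gives
$$\|V_\phi-\tilde QV_\phi\tilde Q-\phi\|_F\lesssim\sigma+b^2/p+\|Y(\tilde U-U)\|_F+\|YU\|_F\lesssim\sigma+p^{-1/2}\|Y\Theta\|_F .$$

It suffices to show that $\|Yu\|_2\lesssim\sigma\sqrt p$ for each column $u\in[0,1]^p$ of $\Theta$. Expand $\partial_s\tilde\phi-\partial_s\phi$ to first order, and split each $E_s$ into the matrices $G$ of Lemma 3. Then $Y$ is a sum of boundedly many terms of the following four types, where $w$ is a weight.

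1. The diagonal matrix $D_\phi$ satisfies $\|D_\phi u\|_2\lesssim b\le\sigma\sqrt p$.

2. A term $\delta\,w\circ\Xi_s$ contributes $O_P(\sigma\sqrt p)$ by Lemma 2.

3. For a term $G\circ S$ with $S=w\circ\Xi_s$, the vector $(G\circ S)u$ is the diagonal of $G\operatorname{diag}(u)S^\top$. Its $\ell_1$ norm is at most $\|G\|_*\|S\|$, and its $\ell_\infty$ norm is at most $\|G\|_{2,\infty}\|S\|$. By (S.5), its squared $\ell_2$ norm is $\lesssim\sigma^3\sqrt p\le\sigma^2p$.

4. A term with entries bounded by $\kappa e_{ij}^2$ contributes at most
$$\kappa\delta^2p^{3/2}+\kappa\sum_G\|G\|_{2,\infty}\|G\|_F\lesssim b^2/\sqrt p+\sigma\sqrt p\lesssim\sigma\sqrt p .$$

Hence $\|\hat{\mathbf a}-\mathbf a\|_F+\|\hat{\mathbf c}-\mathbf c\|_F\lesssim\sigma$, as claimed.

Both of these error matrices have rank at most $3K$, so they are $\sigma$-small by (i). The same holds for $(g^+-g)\mathbf 1\mathbf 1^\top$. By (ii), both components of $F(g^+,\hat{\mathbf a},\hat{\mathbf c})-M$ are $\sigma$-small. Lemma 4 therefore applies to Step 3 with $b=\sigma$, and
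$$|\hat g-g|\lesssim\frac{\sigma\sqrt p+\sigma^2}{p^2}\le\frac2{p\sqrt n}.\qquad∎$$

### S5. Proofs of Theorem 3 and Corollary 1

The law of $(\Theta,X^0)$ does not depend on $m$. The probabilities (2.1) are bounded away from zero and one, and they are Lipschitz in $g\in[0,1/m_0]$. Summing over edges and transitions gives
$$\mathrm{KL}(\mathbb P_m,\mathbb P_{m'})\le\kappa np^2(1/m-1/m')^2.$$
Theorem 3 follows from the Bretagnolle–Huber inequality $\mathbb P_m(\mathcal E)+\mathbb P_{m'}(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$.

If $m=o(p\sqrt n)$, Theorem 2 gives $m\hat g\to1$ in probability and $|1/\hat g-m|\lesssim m^2/(p\sqrt n)$. Since $|\hat m-m|\le2|1/\hat g-m|$ when $\hat g>0$, the positive claims of Corollary 1 follow. For the negative claims, apply Theorem 3 with $m'=m+1$ in (a), and with $m'=\infty$ or $m'=2m$ in (b). In each case the exponent stays bounded along a subsequence. ∎
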